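\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Sa}{S_{\rm aug}}
\newcommand{\mg}{{\rm mg}_{\rm rob}}
\newcommand{\KL}{{\rm KL}}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Rate of Robust Margin Boosting in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust margin boosting builds an ensemble whose margin is large at every perturbation of every training point. Zhang et al.\ (2022) state that $T$ rounds come within $\tilde O(d/\sqrt T)$ of the best margin in dimension $d$. We show that no algorithm has such a guarantee for arbitrary base classifiers, and we determine the optimal rate for a class that includes softmax networks with bounded weights. Let $\rho$ be the product of the Euclidean attack radius, the Frobenius norm of the first layer and the Lipschitz constant of the remaining layers. On $n$ examples, our algorithm comes within $O\big(\sqrt{(\log(en)+\rho^2\log(e+T/\rho^2))/T}\big)$ of the best margin, whatever the dimension and the number of classes. For high-dimensional $\ell_p$ attacks with $2\le p\le\infty$ and $\rho\ge1$, we prove a matching lower bound, logarithm included. It holds for every randomized booster, even when the base learner is exact.
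\end{abstract}

\section{Introduction}

An ensemble can resist adversarial perturbations even when each of its members is easy to fool, provided the members are fooled by different perturbations. Zhang et al.\ (2022) turned this observation into a boosting framework. Their algorithm \textsc{MRBoost} keeps a distribution over perturbed examples and repeatedly asks for a classifier that is good on average under it. The base learner never has to be robust.

The price is that the booster must handle infinitely many perturbed examples. The convergence theorem of Zhang et al.\ (their Theorem 4) bounds the loss in margin after $T$ rounds by
\begin{equation}\label{eq:old}
3\,|\log(nK\,{\rm Vol}(B))|\,T^{-1/2},
\end{equation}
where $K$ is the number of classes and $B\subset\R^d$ is the perturbation set. For the usual attacks this grows linearly with $d$. Exponential weights on a net of $B$ improves $d$ to roughly $\sqrt d$ for Lipschitz classifiers. Both bounds are vacuous for ensembles with fewer members than the input has coordinates, which are the ensembles one can afford to train. This leads to our question:
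\begin{center}
\emph{How close to the best robust margin can $T$ rounds of boosting get when the dimension is large?}
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item We show that \eqref{eq:old} fails without an assumption on the base classifiers, for \textsc{MRBoost} and for every other booster (Proposition~\ref{prop:no}).
\item Under a norm condition, we give a booster whose rate depends on neither $d$ nor $K$, for every compact $B$ (Theorem~\ref{thm:up}).
\item We prove that this rate is optimal up to an absolute constant for $\ell_p$ balls with $p\ge2$, whenever $\rho\ge1$ and $d\ge CT^{3/4}$ (Theorem~\ref{thm:low}). The proof shows that finding a small robust ensemble is strictly harder than its existence suggests.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation.} The training set is $S=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\cY$, with $|\cY|=K\ge2$. The perturbation set $B$ is compact and lies in the Euclidean ball of radius $r>0$ about the origin. For the $\ell_p$ ball of radius $\epsilon$ with $p\ge2$ we take $r=\epsilon d^{1/2-1/p}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\Delta(\cdot)$ for the set of probability distributions, and $\langle P,f\rangle=\int f\,dP$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

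\paragraph{Ensembles.} A base classifier is a map $h:\R^d\to\Delta(\cY)$. It is \emph{hard} if its values are point masses. On $\Sa=\{(i,y',\delta):i\in[n],\,y'\ne y_i,\,\delta\in B\}$ its margin loss is
\[
\ell_h(i,y',\delta)=[h(x_i+\delta)]_{y'}-[h(x_i+\delta)]_{y_i}.
\]
For a base class $\cH$ and $Q\in\Delta(\cH)$, put
\[
\mg(Q)=\inf_{z\in\Sa}\E_{h\sim Q}[-\ell_h(z)],\qquad \gamma^*=\sup_Q\mg(Q).
\]
For hard classifiers this is the game of Zhang et al.

\paragraph{Boosting.} The \emph{edge} of $h$ on $P\in\Delta(\Sa)$ is $-\langle P,\ell_h\rangle$. A booster does not know $\cH$. In round $t$ it submits $P_t$ to a base learner and receives $h_t\in\cH$, which it may evaluate everywhere. After $T$ rounds it outputs a distribution over $h_1,\dots,h_T$. The learner is \emph{$\gamma$-weak} if every answer has edge at least $\gamma$. It is \emph{exact} if every answer maximizes the edge over $\cH$, as in \textsc{MRBoost}. Averaging over $Q$ shows that an exact learner is $\gamma^*$-weak.

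\paragraph{Regularity.} We call $h$ \emph{$\Lambda$-regular} if for each $i$ there is a matrix $W$ with $\|W\|_F\le\Lambda$ such that
\begin{equation}\label{eq:reg}
\|h(x_i+\delta)-h(x_i+\delta')\|\le\|W(\delta-\delta')\|\qquad\text{for all }\delta,\delta'\in B.
\end{equation}
Throughout, $\rho=\Lambda r>0$. A network ${\rm softmax}(F(Wx))$ with $F$ $L$-Lipschitz is $L\|W\|_F$-regular, at any depth and width. Every $L$-Lipschitz classifier is $L\sqrt d$-regular, which also covers hard classifiers when $B$ is finite.

\subsection{Related Work}

\paragraph{Adversarial Robustness.} For finite $B$, reductions from robust to ordinary learning pay for $\log|B|$ (Feige et al., 2015), and in general they must (Montasser et al., 2020). This cost disappears if the oracle is itself robust, as in Abernethy et al.\ (2021) and Montasser (2026). Zhang et al.\ show that their own weak learning condition is strictly weaker than that of Abernethy et al., and we keep the weaker one.

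\paragraph{Boosting and Online Learning.} The best guarantee we know of in our setting comes from exponential weights, on a net or on the continuum (Krichene et al., 2015). It has order
\begin{equation}\label{eq:net}
\sqrt{(\log(nK)+d\log(e+\rho^2T))/T}.
\end{equation}
Assos et al.\ (2023) solve infinite games with best-response oracles, with bounds exponential in a combinatorial dimension. Brukhim et al.\ (2023) remove the dependence on $K$ from multiclass boosting under a different weak learning criterion.

Sequential Rademacher complexity (Rakhlin et al., 2015) gives dimension-free regret for Lipschitz functions of linear forms, through a contraction inequality that loses a factor $\log^{3/2}T$. The lossless contraction of Block et al.\ (2021) needs a fat-shattering exponent below $2$, which excludes the Euclidean ball. We bound this complexity directly.

A lower bound on regret does not give a lower bound on oracle calls; Bullins et al.\ (2026) exhibit polynomial gaps between the two. The closest oracle lower bound is that of Klein and Young (2015) for finite games. It shows that no good sparse ensemble exists, and Section~\ref{sec:low} explains why such an argument cannot reach our rate. Other borrowed ideas are credited where they are used.

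\section{Margin-Boosting in High Dimension}

This section states the results. The proofs are in the appendices.

\subsection{Volume Does Not Control the Rate}\label{sec:no}

\begin{proposition}\label{prop:no}
Let $n=1$, $K=2$, $d\ge T$ and $B=[-\frac12,\frac12]^d$. For every booster there are a finite class of hard classifiers with $\gamma^*=1$ and an exact learner such that the output has robust margin $-1$ almost surely.
\end{proposition}

Here ${\rm Vol}(B)=1$, so this contradicts \eqref{eq:old} for $T\ge2$. The proof of \eqref{eq:old} uses a regret bound for exponential weights against single points with merely measurable losses. That bound fails because a density cannot detect errors on a null set. Some condition such as \eqref{eq:reg} is therefore needed.

\subsection{A Dimension-Free Boosting Algorithm}\label{sec:up}

\textsc{MRBoost} takes $P_t$ to be the gradient of a log-partition function at the cumulative loss. We change the potential. Let $\cL$ be the set of losses $\ell_h$ of \emph{all} $\Lambda$-regular classifiers. Its elements are continuous on $\Sa$, and $0\in\cL$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $\ell_t\in\cL$ is \emph{predictable} if $\ell_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. For continuous $f:\Sa\to\R$ define
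\[
R=\sup\E\max_{z}\sum_{t\le T}\sigma_t\ell_t(z),\qquad
\Phi(f)=\sup\E\Big[\max_z\Big(f(z)+\sum_{t\le\tau}\sigma_t\ell_t(z)\Big)-\frac{R\tau}{T}\Big].
\]
The suprema are over predictable sequences and bounded stopping times $\tau\ge0$. Potentials of this kind go back to Burkholder and to Pisier (1975); see Foster et al.\ (2018). Note that $\Phi$ depends only on $S$, $B$, $\Lambda$ and $T$.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Algorithm 1.} For $t=1,\dots,T$: let $P_t$ be a subgradient of $\Phi$ at $\sum_{s<t}\ell_{h_s}$, submit $P_t$, and receive $h_t$. Output the uniform distribution $Q(T)$ on $h_1,\dots,h_T$.}}
\end{center}
Lemma~\ref{lem:pot} shows that $P_t$ exists and is a probability distribution. Put
\[
\kappa=\min\Big\{\rho^2\log\Big(e+\frac{\min\{T,d\}}{\rho^2}\Big),\ d\log\Big(e+\frac{\rho^2}{d}\Big)\Big\},\qquad
\xi(T)=\min\Big\{1,\sqrt{\frac{\log(en)+\kappa}{T}}\Big\}.
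\]

\begin{theorem}\label{thm:up}
Suppose every $h\in\cH$ is $\Lambda$-regular. With a $\gamma$-weak learner, Algorithm 1 satisfies
\[
\mg(Q(T))\ge\gamma-C\xi(T).
\]
With an exact learner this holds for $\gamma=\gamma^*$, and the averages $\bar\ell=\frac1T\sum_t\ell_{h_t}$ and $P_{\rm avg}=\frac1T\sum_tP_t$ also satisfy $\max_P\langle P,\bar\ell\rangle\le\langle P_{\rm avg},\bar\ell\rangle+C\xi(T)$.
\end{theorem}

\paragraph{Comparison with Zhang et al.} These are the two conclusions of their theorem, with $C\xi(T)$ in place of \eqref{eq:old}. Up to a constant, the new rate is never worse than \eqref{eq:net}. For $\ell_2$ attacks it stays bounded as $d$ and $K$ grow. In particular, for $0<\gamma\le1$, a $\gamma$-weak learner yields perfect adversarial training accuracy after $O\big((\log(en)+\rho^2\log(e/\gamma))/\gamma^2\big)$ rounds. For $\ell_\infty$ attacks the dimension enters through $\rho=\Lambda\epsilon\sqrt d$, and the next theorem shows that it has to.

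\subsection{The Rate is Optimal}\label{sec:low}

\begin{theorem}\label{thm:low}
Let $B$ be an $\ell_p$ ball with $2\le p\le\infty$, and let the sets $x_i+B$ be pairwise disjoint. Suppose $\rho\ge1$ and $d\ge CT^{3/4}$. For every randomized $T$-round booster there are a finite class of $\Lambda$-regular classifiers and an exact learner such that $\gamma^*\ge c\,\xi(T)$, while with probability at least $1/2$ the output $Q$ has $\mg(Q)\le-c\,\xi(T)$.
\end{theorem}

\paragraph{Discussion.} In this range the minimax loss of margin is $\Theta(\xi(T))$, jointly in all the parameters. The logarithm in $\rho^2\log(e+T/\rho^2)$ is a cost of search. To see this, take $n=1$ and $K=2$, and sample $T$ classifiers from an optimal ensemble. By symmetrization and the Sudakov--Fernique inequality, the expected loss of margin is at most $\frac{Cr}{T}\E\|\sum_tW_t^\top G_t\|\le C\rho/\sqrt T$, where the $G_t$ are independent standard Gaussian vectors. So when $T\gg\rho^2$ there are ensembles of size $T$ that are better than any booster can guarantee to find.

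The hard instance hides a chain of about $\log(T/\rho^2)$ nested subspaces. Each carries its own pool of classifiers, and the booster must collect a constant fraction of one pool before the learner reveals anything from the next.

\subsection{An Explicit Variant}\label{sec:exp}

The potential $\Phi$ is defined by a supremum. At a small cost in the rate it can be replaced by a sum of entropies at several noise levels, in the spirit of the chaining algorithm of Cesa-Bianchi et al.\ (2017). Let $J\ge0$ be the least integer with $4^J\ge T/\rho^2$, and let $s_j=2^{-j}/\Lambda$. Let $P^{(j)}$ be the law of $(i,y',\delta+s_jG)$, where $(i,y',\delta)\sim P$ and $G$ is an independent standard Gaussian vector. Let $\mu_j$ be the law of $(i,y',s_jG)$ with $(i,y')$ uniform. Put $\Gamma_j=\log(nK)+4^j\rho^2/2$ and $\eta_j=2^j\sqrt{\Gamma_j/T}$, and use
\begin{equation}\label{eq:ftrl}
P_t\in\arg\max_{P\in\Delta(\Sa)}\ \sum_{s<t}\langle P,\ell_{h_s}\rangle-\sum_{j=0}^J\eta_j^{-1}\KL(P^{(j)}\|\mu_j).
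\end{equation}

\begin{proposition}\label{prop:exp}
With the queries \eqref{eq:ftrl}, Theorem~\ref{thm:up} holds with $\xi(T)$ replaced by $\big(\sqrt{\log(nK)}+\rho\log(e+T/\rho^2)\big)/\sqrt T$.
\end{proposition}

\section{Conclusion and Future Work}

For regular base classifiers in high dimension, we determined the rate of robust margin boosting up to an absolute constant. The perturbation set enters through its Euclidean radius.

\paragraph{Future Work.} Our bounds count calls to the base learner. As for \textsc{MRBoost}, we do not know how to compute the queries in polynomial time. The lower bound leaves open the cases $p<2$, $\rho<1$ and $d\ll T^{3/4}$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item J.~Abernethy, P.~Awasthi, S.~Kale. A multiclass boosting framework for achieving fast and provable adversarial robustness. arXiv:2103.01276, 2021.
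\item A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, M.~Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.
\item J.-Y.~Audibert, O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.
\item A.~Block, Y.~Dagan, A.~Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.
\item N.~Brukhim, A.~Daniely, Y.~Mansour, S.~Moran. Multiclass boosting: simple and intuitive weak learning criteria. NeurIPS, 2023.
\item B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
\item N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
\item U.~Feige, Y.~Mansour, R.~Schapire. Learning and inference in the presence of corrupted inputs. COLT, 2015.
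\item D.~Foster, A.~Rakhlin, K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.
\item S.~Kakade, A.~Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
\item B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv.\ Akad.\ Nauk SSSR, 1977.
\item P.~Klein, N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. SIAM J.\ Comput., 2015.
\item W.~Krichene, M.~Balandat, C.~Tomlin, A.~Bayen. The Hedge algorithm on a continuum. ICML, 2015.
\item N.~Littlestone, M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\item O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\item O.~Montasser, S.~Hanneke, N.~Srebro. Reducing adversarially robust learning to non-robust PAC learning. NeurIPS, 2020.
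\item A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. J.\ Complexity, 1994.
\item F.~Orabona, D.~P\'al. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. Preprint, 2015.
\item G.~Pisier. Martingales with values in uniformly convex spaces. Israel J.\ Math., 1975.
\item A.~Rakhlin, K.~Sridharan, A.~Tewari. Online learning via sequential complexities. JMLR, 2015.
\item R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\item D.~Zhang, H.~Zhang, A.~Courville, Y.~Bengio, P.~Ravikumar, A.~S.~Suggala. Building robust ensembles via margin boosting. ICML, 2022.
\end{list}}

\appendix

\section{Proofs of Section~\ref{sec:no}}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Draw $u$ uniformly from $B$. Let $h_t$ err exactly at the perturbations whose first $t$ coordinates agree with those of $u$. Let $\cH$ consist of $h_1,\dots,h_T$ and a classifier that never errs. The learner answers $h_t$ in round $t$. Then $P_t$ is independent of $u_t$, so almost surely it gives no mass to $\{\delta:\delta_t=u_t\}$. Hence $h_t$ has edge $1$ and is an exact answer. By Fubini's theorem we can fix $u$ so that this holds almost surely over the booster's randomness; on the remaining null event the learner returns the perfect classifier. All of $h_1,\dots,h_T$ err at $u$.
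\end{proof}

\section{Proofs of Section~\ref{sec:up}}

By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of one Euclidean space to another extends to the whole space. Apply it to $W\delta\mapsto h(x_i+\delta)$ and project the values onto $\Delta(\cY)$. This extends $\delta\mapsto h(x_i+\delta)$ from $B$ to a map $\R^d\to\Delta(\cY)$ that satisfies \eqref{eq:reg} everywhere. We fix such matrices and extensions for each element of $\cL$ and each $i$.

\subsection{Intermediate Results}

\begin{lemma}\label{lem:pot}
Algorithm 1 is well defined, and $\max_z\sum_t\ell_{h_t}(z)\le\sum_t\langle P_t,\ell_{h_t}\rangle+3R$.
\end{lemma}

\begin{proof}
Taking $\tau=0$ gives $\Phi(f)\ge\max f$. For an upper bound, split time into blocks $(bT,(b+1)T]$, $b\ge0$. The sequence $\ell_t\mathbf 1\{t\le\tau\}$ is predictable and lies in $\cL$. So the expected maximum of its signed sum over block $b$ is at most $R\Pr(\tau>bT)$. These bounds add up to $R\,\E\lceil\tau/T\rceil\le R+R\,\E\tau/T$. Hence $\Phi(f)\le\max f+R$.

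The function $\Phi$ is convex and monotone, and $\Phi(f+a)=\Phi(f)+a$ for constants $a$. It is therefore $1$-Lipschitz in the supremum norm and has a subgradient everywhere. The last two properties make each subgradient a positive functional of mass one, that is, a probability measure on $\Sa$.

Fix $\ell\in\cL$. Start a sequence with $\ell$ and continue almost optimally after each value of $\sigma_1$. This gives
\[
\Phi(f)\ge\tfrac12\Phi(f+\ell)+\tfrac12\Phi(f-\ell)-R/T.
\]
If $P$ is a subgradient at $f$, then $\Phi(f-\ell)\ge\Phi(f)-\langle P,\ell\rangle$. Thus $\Phi(f+\ell)\le\Phi(f)+\langle P,\ell\rangle+2R/T$. Sum over the rounds and use $\Phi(0)\le R$.
\end{proof}

The next lemma approximates the values at a perturbation by a random sequence that can be computed online. Gaussian comparisons of this type appear in Kakade and Ng (2004). Let
\[
\psi(s)=\log(1+s)-\frac{s}{1+s},\qquad \pi=\sum_{k\ge1}2^{-k}N(0,I_d/k).
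\]
The function $\psi$ is increasing and $\psi(s)\le\min\{s^2,\log(1+s)\}$. Its quadratic behavior at zero is what gives the sharp logarithm.

\begin{lemma}\label{lem:cover}
Let $g_t:\R^d\to\Delta(\cY)$ satisfy $\|g_t(\theta)-g_t(\theta')\|^2\le(\theta-\theta')^\top A_t(\theta-\theta')$ with $A_t\succeq0$, and let $\lambda>0$. Define
\[
M(u)=\int_0^uA_{\lceil s\rceil}\,ds,\qquad V(u)=M(u)+\lambda I,\qquad f_t(\theta)=\int_{t-1}^tg_t\big(M(u)V(u)^{-1}\theta\big)\,du.
\]
Let $\Psi=\tr\psi(M(T)/\lambda)$ and $k=\lfloor\Psi\rfloor+1$. For each $\delta$ with $\|\delta\|\le1$ there is a distribution $\nu$ with
\[
\KL(\nu\|\pi)\le2k,\qquad \E_{\theta\sim\nu}\sum_{t\le T}\|f_t(\theta)-g_t(\delta)\|^2\le2\lambda.
\]
\end{lemma}

\begin{proof}
Take $\nu=N(\delta,\frac\lambda kV(T)^{-1})$. Then $\KL(\nu\|N(0,I/k))=\frac12(k\|\delta\|^2+\Psi)\le k$, and passing to $\pi$ adds at most $k\log2$.

Write $A,M,V$ for the values at time $u$. We have $\delta-MV^{-1}\theta=\lambda V^{-1}\delta-MV^{-1}(\theta-\delta)$. By Jensen's inequality the expected error is at most
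\[
\int_0^T\lambda^2\delta^\top V^{-1}AV^{-1}\delta\,du+\frac\lambda k\int_0^T\tr\big(AMV^{-1}V(T)^{-1}V^{-1}M\big)\,du.
\]
Since $V^{-1}AV^{-1}=-\frac{d}{du}V^{-1}$, the first term is at most $\lambda$. For the second, note that $V(T)^{-1}\preceq V^{-1}$, that $M$ commutes with $V$, and that $\psi'(s)=s/(1+s)^2$. So the trace is at most
\[
\tr(AM^2V^{-3})\le\tr(AMV^{-2})=\frac{d}{du}\tr\psi(M/\lambda).
\]
The second term is therefore at most $\lambda\Psi/k\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:rad}
$R\le C\sqrt{T(\log(en)+\kappa)}$.
\end{lemma}

\begin{proof}
We chain by change of measure, as in Audibert and Bousquet (2007). Rescale so that $r=1$. Fix a predictable sequence. Let $g_{t,i}$ be its extensions and $A_{t,i}=W_{t,i}^\top W_{t,i}$, so that $\tr A_{t,i}\le\rho^2$. A margin loss is a difference of two class probabilities, and $-\sigma$ has the same law and filtration as $\sigma$. It thus suffices to bound $\E\max_{i,y,\delta}\sum_t\sigma_t[g_{t,i}(\delta)]_y$ over $i\in[n]$, $y\in\cY$ and $\delta\in B$.

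For $j\ge0$ apply Lemma~\ref{lem:cover} to $(g_{t,i})_t$ with $\lambda_j=4^{-j}T$. Call the resulting objects $f^j_{t,i}$, $\Psi_j$ and $k_j$. The function $f^j_{t,i}$ is predictable. The numbers $\Psi_j$ and $k_j$ depend on $i$ and on the signs, and they are nondecreasing in $j$.

\emph{Step 1: removing $K$.} Fix $j,i,\theta$. Call a label $y$ \emph{active} at time $t$ if $\sum_{s\le t}[f^j_{s,i}(\theta)]_y>\lambda_j$. The total mass over all labels and times is $T$, so fewer than $4^j$ labels ever become active. Number them in order of activation, breaking ties in a fixed way. For $\omega=(\theta,a)$ with $a\in[4^j]$, put $F^j_t(i,\omega)=[f^j_{t,i}(\theta)]_y$ if some label $y$ has received number $a$ by time $t$. Otherwise put $F^j_t(i,\omega)=0$. This is predictable.

Now fix the signs and a triple $(i,y,\delta)$. Let $a(\theta)$ be the number of $y$, or $4^j$ if $y$ never becomes active. Then $\sum_t\big(F_t^j(i,(\theta,a(\theta)))-[f^j_{t,i}(\theta)]_y\big)^2\le\lambda_j$, because only the times before activation contribute. Let $\nu_j$ be the law of $(\theta,a(\theta))$ when $\theta$ is drawn as in Lemma~\ref{lem:cover}. Let $\pi_j$ be the product of $\pi$ and the uniform law on $[4^j]$. We obtain
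\begin{equation}\label{eq:level}
\KL(\nu_j\|\pi_j)\le2(k_j+j),\qquad \E_{\omega\sim\nu_j}\sum_t\big(F^j_t(i,\omega)-[g_{t,i}(\delta)]_y\big)^2\le6\lambda_j.
\end{equation}
At level $j=-1$ put $F^{-1}_t=0$ and let $\nu_{-1}=\pi_{-1}$ be a point mass. The error bound then holds with $\lambda_{-1}=4T$.

\emph{Step 2: one link.} Let $D_t=F^j_t(i,\omega)-F^{j-1}_t(i,\omega')$ and $\eta_m=\sqrt{m/\lambda_j}$. Define
\[
Z_j=\sum_{m\ge1}2^{-m}\,\frac1n\sum_{i=1}^n\E_{\pi_j\otimes\pi_{j-1}}\exp\sum_t\big(\eta_m\sigma_tD_t-\eta_m^2D_t^2/2\big).
\]
This depends only on the signs. Predictability and $\cosh x\le e^{x^2/2}$ give $\E Z_j\le1$.

For our fixed signs and triple, take $m=m_j=\lceil\log n\rceil+4(k_j+j)$. Fix the index $i$ and draw $(\omega,\omega')$ from $\nu_j\otimes\nu_{j-1}$. By \eqref{eq:level}, this law has divergence at most $m$ from the one in $Z_j$, and under it $\E\sum_tD_t^2\le60\lambda_j$. The inequality $\E_\nu X\le\KL(\nu\|\mu)+\log\E_\mu e^X$ gives
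\[
\eta_m\sum_t\sigma_t\,\E_{\nu_j\otimes\nu_{j-1}}D_t\le30m+m+m\log2+\log Z_j\le32m+Z_j.
\]
Divide by $\eta_m$, sum over $0\le j\le J$, and bound the remainder by Cauchy--Schwarz and \eqref{eq:level}. For every $J\ge0$ we get
\begin{equation}\label{eq:chain}
\sum_t\sigma_t[g_{t,i}(\delta)]_y\le C\sqrt{T\log(en)}+\sum_{j\le J}\sqrt{\lambda_j}\,Z_j+64\sum_{j\le J}\sqrt{\lambda_j\Psi_j}+\sqrt6\,T2^{-J}.
\end{equation}
The second term does not depend on the triple, and its expectation is at most $2\sqrt T$.

\emph{Step 3: summing the scales.} Since $\lambda\psi(s/\lambda)\le s\min\{s/\lambda,\sqrt{\lambda/s}\}$, we have $\sum_j\lambda_j\psi(s/\lambda_j)\le4s$. Also $\tr M(T)\le\rho^2T$. Summing over eigenvalues, and using concavity of the logarithm for the second bound, gives
\begin{equation}\label{eq:spec}
\sum_j\lambda_j\Psi_j\le4\rho^2T,\qquad \Psi_j\le d\log(1+w_j)\quad\text{with }w_j=4^j\rho^2/d.
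\end{equation}
These hold for all signs and all $i$. We bound the last two terms of \eqref{eq:chain} in three ways.

First, take the least $J\ge0$ with $4^J\ge T/\rho^2$. By Cauchy--Schwarz the two terms are at most $C\rho\sqrt{(J+1)T}\le C\rho\sqrt{T\log(e+T/\rho^2)}$.

Second, let $J\to\infty$, and let $j_0\ge0$ be least with $w_{j_0}\ge1$. The levels below $j_0$ contribute at most $C\rho\sqrt{j_0T}$. For $j\ge j_0$ we have $\lambda_j\Psi_j\le\rho^2Tw_j^{-1/2}$, so these levels contribute at most $C\rho\sqrt T$. The total is at most $C\rho\sqrt{T\log(e+d/\rho^2)}$.

Third, let $J\to\infty$ and use $\Psi_j\le d\log(e+\rho^2/d)+2jd$. This gives $C\sqrt{Td\log(e+\rho^2/d)}$.

The smallest of the three bounds is $C\sqrt{T\kappa}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Lemmas~\ref{lem:pot} and~\ref{lem:rad}, together with $|\ell_h|\le1$, give
\[
-\mg(Q(T))=\max_P\langle P,\bar\ell\rangle\le\frac1T\sum_t\langle P_t,\ell_{h_t}\rangle+C\xi(T).
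\]
A $\gamma$-weak learner has $\langle P_t,\ell_{h_t}\rangle\le-\gamma$. An exact learner also has $\langle P_t,\ell_{h_t}\rangle\le\langle P_t,\bar\ell\rangle$. Substituting these proves the two claims.\qed

\section{Proofs of Section~\ref{sec:low}}

We encode a classifier by a function $a:[n]\times B\to[-1,1]$. At $x_i+\delta$ it gives probability $(1+a)/2$ to $y_i$ and $(1-a)/2$ to one fixed wrong label. The robust margin of an ensemble is then the minimum of its averaged function. The edge on a query $P$ is an increasing affine function of $\langle\bar P,a\rangle$, for a distribution $\bar P$ on $[n]\times B$ determined by $P$. So we treat queries as distributions on $[n]\times B$ and call $\langle P,a\rangle$ the edge. The learner maximizes the edge and breaks ties by a fixed order on the indices of the functions.

Call $\beta>0$ \emph{hard} if there is a random finite class of $\Lambda$-regular functions, containing the constant $a_*=\beta$, on which every deterministic booster outputs margin at most $-\beta$ with probability at least $1/2$. Averaging over the random seed then gives a fixed class for each randomized booster. It is enough to find a hard $\beta\ge c\,\xi(T)$. Until the final subsection, $T$ exceeds a large absolute constant $T_0$.

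We use four standard facts.
\begin{itemize}
\item[(F1)] Some subspace of $\R^d$ of dimension $\lfloor d/2\rfloor$ satisfies $\|u\|_1\ge c_0\sqrt d\,\|u\|$ for all its vectors $u$, where $c_0\in(0,1]$ is absolute (Kashin, 1977).
\item[(F2)] If $O:\R^k\to\R^m$ is a Haar-distributed linear isometry, $u\in\R^m$ and $0<\eta\le1$, then $\big|\frac mk\|O^\top u\|^2-\|u\|^2\big|\le\eta\|u\|^2$ except with probability $2e^{-c\eta^2k}$ (Vershynin, 2018, Section 5.3).
\item[(F3)] A uniform $m\times m$ sign matrix has norm at most $C_0\sqrt m$ with probability at least $0.99$, where $C_0\ge1$ is absolute (Vershynin, 2018, Section 4.4).
\item[(F4)] For $C\le g\le e^{N/20}$, the minimum of $g$ independent sums of $N$ uniform signs has mean at most $-c_1\sqrt{N\log g}$, where $c_1>0$ is absolute (Orabona and P\'al, 2015).
\end{itemize}

\subsection{Intermediate Results}

The first lemma uses the union bound of sample compression (Littlestone and Warmuth, 1986). It counts sets of answers. Counting sequences would lose the logarithm we are after.

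\begin{lemma}\label{lem:pool}
Fix a finite class $\mathcal G$, functions $\phi_1,\dots,\phi_N$ and a number $o$. Let $s\in\{\pm1\}^N$ have density at most $0.99^{-N}$ with respect to the uniform law, and put $a_\iota=o+s_\iota\phi_\iota$. Run a deterministic booster against $\mathcal G\cup\{a_1,\dots,a_N\}$. Except with probability $Te^{-0.4N}$, the following holds in every round: if at most $N/20$ of the $a_\iota$ were returned earlier, then some $a_\iota$ has edge at least $o$.
\end{lemma}

\begin{proof}
Suppose the claim fails in round $t$, and let $I$ be the set of indices returned earlier. Deleting functions that were not returned changes none of the earlier answers. So $P_t$ is also query $t$ of the run against $\mathcal G\cup\{a_\iota:\iota\in I\}$. For fixed $(t,I)$, that query depends only on $(s_\iota)_{\iota\in I}$. Under uniform signs, all the other $a_\iota$ therefore have edge below $o$ with probability at most $2^{-0.95N}$. There are at most $(20e)^{N/20}\le e^{0.2N}$ sets $I$. The failure probability is at most $T\,e^{0.2N}\,2^{-0.95N}\,0.99^{-N}\le Te^{-0.4N}$.
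\end{proof}

The second lemma adapts the random matrix construction of Klein and Young (2015). Call points of $[n]\times B$ \emph{separated} if any two with the same index $i$ are at distance at least $2\sqrt d/\Lambda$.

\begin{lemma}\label{lem:sep}
If there are $m\ge T^5$ separated points, then some $\beta\ge c\min\{1,\sqrt{(\log m)/T}\}$ is hard.
\end{lemma}

\begin{proof}
Discard points so that $m\le e^T$, and call the remaining ones $(i_k,\delta_k)$. Let $N=20T$ and $g=\lfloor m/N^2\rfloor\ge\sqrt m$. Define $\beta$ by $12\beta=c_1\sqrt{(\log g)/N}$; (F4) implies $12\beta\le1$. With independent uniform signs $s_\iota$ and $u_{\iota k}$, put
\[
a_\iota(i,\delta)=2\beta+\frac{s_\iota}2\sum_{k:\,i_k=i}u_{\iota k}\Big(1-\frac{\Lambda}{\sqrt d}\|\delta-\delta_k\|\Big)_+,\qquad\iota\in[N].
\]
The bumps do not overlap. So $a_\iota$ takes values in $[-1,1]$ and is regular with $W=(\Lambda/\sqrt d)I$. The class consists of these functions and $a_*$. By Lemma~\ref{lem:pool}, applied conditionally on $u$, the function $a_*$ is returned with probability at most $Te^{-0.4N}$.

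The matrix $(s_\iota u_{\iota k})$ has independent uniform entries. Form $N^2$ disjoint groups of $g$ columns, and in each group select the first column with the least sum. By (F4) and the symmetry between rows, each entry of a selected column has mean at most $-12\beta$. The groups are independent. By Hoeffding's inequality, except with probability $Ne^{-cN}$, every row has average at most $-6\beta$ on the selected columns. Every $a_\iota$, and so every mixture of them, then has average at most $-\beta$ on the selected points.
\end{proof}

The third lemma is the main step. Its decreasing offsets follow Nemirovski (1994).

\begin{lemma}\label{lem:nest}
There is an absolute constant $C_1\ge1$ with the following property. If $T^{3/4}\le T'\le T$, $1\le\rho^2\le T'$ and $d\ge C_1T'$, then some $\beta\ge c\rho\sqrt{\log(e+T'/\rho^2)/T}$ is hard.
\end{lemma}

\begin{proof}
The functions below ignore the index $i$.

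\emph{Step 1: parameters.} The ball $B$ contains the cube $[-r/\sqrt d,r/\sqrt d]^d$. Let $\mathcal V$ be the subspace in (F1). Comparing support functions shows that the orthogonal projection of $B$ onto $\mathcal V$ contains the ball of radius $c_0r$ in $\mathcal V$. Rescale so that $r=2/c_0$. That ball now has radius $2$, and $\Lambda=c_0\rho/2$. Fix the absolute constants $q=2+\lceil(16r)^2\rceil$ and $C_1=3q^2$.

Let $D_*=\max\{\rho^2,T^{2/3}\}$ and $X=T'/D_*$. Since $T^{2/3}\le(T')^{8/9}$, we have $X\ge(T'/\rho^2)^{1/9}\ge1$. Put $J=1+\lfloor\frac12\log_qX\rfloor$. Then
\[
c\log(e+T'/\rho^2)\le J\le q^{J-1}\le\sqrt X.
\]
Let $D$ and $N$ be the least powers of $q$ with $D\ge D_*$ and $N\ge20T/J$. Put $D_j=q^{J-j}D$ for $0\le j\le J$. We have $D_1<qT'/\sqrt X\le qT/J<qN$. Hence $D_1\le N$ and $D_0\le q^2T'\le\dim\mathcal V$. For $j\ge1$ the number $L_j=N/D_j$ is a power of $q$ with $1\le L_j\le20qT^{1/3}\le D_j$, so it divides $D_j$. Set
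\[
\alpha_j=\frac1{C_0\sqrt{L_j}},\qquad b_j=\frac{\Lambda}{8\sqrt{D_{j-1}}},\qquad
\beta=\frac{b_j\alpha_j}{48}=\frac{\Lambda}{384C_0\sqrt{qN}},\qquad o_j=\Big(2-\frac j{J+1}\Big)\beta.
\]
Then $b_j\le1/8$, and $\beta\ge c\rho\sqrt{J/T}$ has the required size.

\emph{Step 2: the class.} For $1\le j\le J$ draw the following objects, all independently.
\begin{itemize}
\item A block-diagonal $D_j\times D_j$ matrix $H_j$ with blocks of size $L_j\times L_j$. The $N$ entries in the blocks are $\pm\alpha_j$, with uniform signs conditioned on $\|H_j\|\le1$. By (F3), the signs have density at most $0.99^{-N}$.
\item Haar isometries $O_j:\R^{D_j}\to\R^{D_j}$ and $O_j':\R^{D_j}\to\R^{(q-2)D_j}$.
\end{itemize}
Complete $H_j$ to an isometry $\R^{D_j}\to\R^{D_{j-1}}$ by the usual dilation of a contraction:
\[
E_j=\begin{pmatrix}q^{-1/2}I\\ q^{-1/2}H_j\\ O_j'\big(I-(I+H_j^\top H_j)/q\big)^{1/2}\end{pmatrix}O_j.
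\]
Fix an isometry $U_0:\R^{D_0}\to\mathcal V$, and let $U_j=U_{j-1}E_j$. The ranges of the $U_j$ are nested.

Write $U_{j-1}^\top\delta=(v,w,w')$, split like the rows of $E_j$. Let $\chi$ equal $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$, and be linear in between. \emph{Stage $j$} has one function for each of the $N$ positions $(k,l)$ in the blocks of $H_j$:
\[
a_{jkl}(\delta)=o_j-b_j\,{\rm sign}([H_j]_{kl})\,\chi(\|U_{j-1}^\top\delta\|)\,\sin\big(\sqrt{D_{j-1}}\,v_l\big)\sin\big(\sqrt{D_{j-1}}\,w_k\big).
\]
Stage $J+1$ consists of $a_*=o_{J+1}=\beta$.

All these functions take values in $[-1,1]$. If $\tilde\delta$ has coordinates $\tilde v,\tilde w$, then
\[
|a_{jkl}(\delta)-a_{jkl}(\tilde\delta)|^2\le3b_j^2\big(16\|U_{j-1}^\top(\delta-\tilde\delta)\|^2+D_{j-1}(v_l-\tilde v_l)^2+D_{j-1}(w_k-\tilde w_k)^2\big).
\]
The right side is a quadratic form in $\delta-\tilde\delta$ with trace $54b_j^2D_{j-1}\le\Lambda^2$. So the class is $\Lambda$-regular.

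\emph{Step 3: later stages are hidden.} For $j\le J$, let \emph{run $j$} be the run of the booster against stages $1,\dots,j$ only. This run and $U_{j-1}$ are jointly independent of $O_j'$. Condition on them. For each fixed $\delta\in B$, (F2) with $\eta=1$ gives
\[
\|U_j^\top\delta\|\le\frac{\|v\|+\|w\|}{\sqrt q}+\|O_j'^\top w'\|\le\frac{2r}{\sqrt q}+\frac{2r}{\sqrt{q-2}}\le\frac14
\]
except with probability $2e^{-cD}$. At such a point the cutoff $\chi$ of every later stage vanishes, because the ranges are nested. Let $\zeta=\beta/(J+1)$. By Markov's inequality, except with probability $2Te^{-cD}/\zeta$, every query of run $j$ gives mass less than $\zeta$ to $\{\|U_j^\top\delta\|>\frac14\}$. On each of these queries, every function of a later stage then has edge less than $o_{j+1}+\zeta=o_j$.

\emph{Step 4: $a_*$ is never returned.} Apply Lemma~\ref{lem:pool} to run $j$, conditionally on the objects drawn for earlier stages. Suppose its conclusion and that of Step 3 hold for all $j\le J$. Suppose also that the actual run returns $a_*$.

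Fix $j\le J$, and consider the first round whose answer comes from a stage later than $j$. Up to and including that round, the actual run makes the same queries as run $j$. By Step 3 the answer has edge less than $o_j$. As the learner is exact, so does every function of stage $j$. By Lemma~\ref{lem:pool}, more than $N/20$ functions of stage $j$ have already been returned. Summing over $j$ gives more than $JN/20\ge T$ answers, a contradiction.

\emph{Step 5: every mixture without $a_*$ fails.} Let $z\sim N(0,I_D/D)$, and evaluate the formulas at $u=U_Jz\in\mathcal V$. Then $\|U_{j-1}^\top u\|=\|z\|$ for every $j$. The map $O=O_jE_{j+1}\cdots E_J$ is a Haar isometry $\R^D\to\R^{D_j}$ that is independent of $H_j$. The arguments of the two sines in $a_{jkl}(u)$ are
\[
Y=\sqrt{D_j}\,\langle O^\top e_l,z\rangle,\qquad Y'=\sqrt{D_j}\,\langle O^\top H_j^\top e_k,z\rangle.
\]
Apply (F2) with $\eta=\alpha_j/2$ to $e_l$, to $H_j^\top e_k$, and to their sum and difference. Note that $\alpha_j^2D\ge cT^{1/3}$. Except with probability $8JNe^{-cT^{1/3}}$ over the class, for all $(j,k,l)$ the variances of $Y$ and $Y'$ over $z$ are at most $2$, and by polarization
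\[
|{\rm Cov}(Y,Y')-[H_j]_{kl}|\le\alpha_j/2.
\]
A centered Gaussian pair satisfies $\E\sin Y\sin Y'=e^{-({\rm Var}\,Y+{\rm Var}\,Y')/2}\sinh{\rm Cov}(Y,Y')$. Therefore
\[
{\rm sign}([H_j]_{kl})\,\E_z\sin Y\sin Y'\ge e^{-2}\alpha_j/2>\alpha_j/15.
\]
Condition $z$ on $\frac12\le\|z\|\le2$. This changes the expectation by at most $Ce^{-cD}$. Since $\alpha_j\ge cT^{-1/6}$, it remains at least $\alpha_j/16$. All cutoffs now equal $1$, so every $a_{jkl}$ has mean at most $2\beta-b_j\alpha_j/16=-\beta$.

Any mixture of these functions is thus at most $-\beta$ at some $u\in\mathcal V$ with $\|u\|\le2$. This $u$ is the projection of some $\delta\in B$, and the functions depend only on that projection. So the mixture has margin at most $-\beta$.

The total failure probability is at most $J\big(2Te^{-cD}/\zeta+Te^{-0.4N}+8Ne^{-cT^{1/3}}\big)$. Here $N\ge D\ge T^{2/3}$, while $J$, $N$ and $1/\zeta$ are at most polynomial in $T$. So it is below $1/2$ for $T\ge T_0$.
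\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Take $C=C_1T_0^{3/4}$ in the statement. A booster with fewer than $T_0$ rounds can be padded to $T_0$ rounds, and $\xi(T_0)\ge T_0^{-1/2}$. So we may assume that $T\ge T_0$ and $d\ge C_1T^{3/4}$. Say that a number $x$ is \emph{attained} if some hard $\beta$ has $\beta^2\ge c\min\{1,x/T\}$. It suffices to show that $\log(en)$ and $\kappa$ are both attained.

Let $T'=\min\{T,d/C_1\}$ and $\bar\rho^2=\min\{\rho^2,T'\}$. Decreasing $\Lambda$ only shrinks the set of regular classifiers, so Lemma~\ref{lem:nest} applies with $\bar\rho$. It shows that
\[
\kappa'=\bar\rho^2\log(e+T'/\bar\rho^2)
\]
is attained. This expression increases with $\bar\rho$, so $\kappa'\ge\frac34\log T$. Hence $\log(em)$ is attained whenever there are $m$ separated points: by Lemma~\ref{lem:sep} if $m\ge T^5$, and through $\kappa'$ otherwise. The points $(i,0)$ are separated, so $\log(en)$ is attained.

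For $\kappa$ there are four cases.
\begin{itemize}
\item If $\rho^2\le T'$, then $\kappa\le C\kappa'$, since $\min\{T,d\}\le C_1T'$.
\item If $\rho^2>T'=T$, then $\kappa'\ge T$, so every number is attained.
\item If $T'=d/C_1<\rho^2\le36d$, then $\kappa\le4d\le C\kappa'$.
\item If $\rho^2>36d$, take a maximal separated subset of the cube $[-r/\sqrt d,r/\sqrt d]^d$. A Euclidean ball of radius $t$ has volume at most $(2\pi et^2/d)^{d/2}$, so the subset has $m\ge(\rho^2/18d)^{d/2}$ points. Then $\log m\ge c\,d\log(e+\rho^2/d)\ge c\kappa$.
\end{itemize}
In each case $\kappa$ is attained.\qed

\section{Proofs of Section~\ref{sec:exp}}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Let $\ell$ be the extension of $\ell_{h_t}$, and let $\mathsf N_s$ denote convolution with $N(0,s^2I)$ in the variable $\delta$. By \eqref{eq:reg}, $|\ell-\mathsf N_s\ell|\le\sqrt2\Lambda s$. Put $u_0=\ell$ and $u_j=\ell-\mathsf N_{\sqrt3s_j}\ell$ for $j\ge1$. Then $|u_j|\le3\cdot2^{-j}$ and $\sum_{j\le J}\mathsf N_{s_j}u_j=\mathsf N_{s_J}\ell$. For any $P$, write $d_j=\KL(P^{(j)}\|P_t^{(j)})$. Pinsker's inequality gives
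\[
\langle P-P_t,\ell\rangle\le3\sum_{j\le J}2^{-j}\sqrt{2d_j}+3\cdot2^{-J}.
\]
Let $v_t$ be the maximum in \eqref{eq:ftrl}. It is attained because the objective is upper semicontinuous on a weakly compact set. By first-order optimality, the objective at $P$ is at most $v_t-\sum_jd_j/\eta_j$. Differentiation under the integral is valid because the log-density ratios grow at most linearly. Maximizing over each $d_j\ge0$ yields
\[
v_{t+1}\le v_t+\langle P_t,\ell_{h_t}\rangle+\tfrac92\sum_j4^{-j}\eta_j+3\cdot2^{-J}.
\]
We have $v_1\le0$. A point mass $P$ has $\KL(P^{(j)}\|\mu_j)\le\Gamma_j$, so $v_{T+1}\ge\max_z\sum_t\ell_{h_t}(z)-\sum_j\Gamma_j/\eta_j$. Hence
\[
\max_z\sum_t\ell_{h_t}(z)-\sum_t\langle P_t,\ell_{h_t}\rangle\le6\sqrt T\sum_{j\le J}2^{-j}\sqrt{\Gamma_j}+3T2^{-J}\le C\sqrt T\big(\sqrt{\log(nK)}+(J+1)\rho\big).
\]
Since $J+1\le C\log(e+T/\rho^2)$, the proof ends as for Theorem~\ref{thm:up}.
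\end{proof}

\end{document}
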